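# Bandwidth Test and Selection for Banded Precision Matrices with Unknown Ordering: A Sharp log log p Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When the ordering of the variables is known, Lee and Lin (2018) select the bandwidth of a Gaussian precision matrix from signals of order $n^{-1/2}$, with no logarithmic factor in the dimension $p$. We determine how much of this survives when the ordering is unknown. We consider precision matrices with bounded eigenvalues that are banded after an unknown permutation, with every in-band partial correlation at least $\beta$ in absolute value. Suppose that $p\to\infty$, $\log p=n^{o(1)}$, and the bandwidth is at most $R$, where $R\to\infty$ and $R\le\min(n^{1/10},p/4)$. We prove that the minimax probability of selecting a wrong bandwidth passes from one to zero at
$$n\beta^2=\frac{2}{\pi}\,\log\min(R,\log p).$$
Thus an unknown ordering costs at most a factor $\log\log p$, and this factor is necessary when $R\ge\log p$. The difficulty is not monotone in the bandwidth $k$. For $k\to\infty$ with $k=o(\log p)$, the critical value of $n\beta^2$ for testing $k$ against $k+1$ has order $\min\{\log k,(\log p)/k\}$, while a large constant suffices for $\log p\le k\le R$. The lower bounds apply to all procedures, including posterior modes and Bayes factors for one- and two-sample bandwidth tests.

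**Key words:** Precision matrix; Bandwidth selection; Unknown ordering; Beta-min condition; Minimax lower bound.

## 1 Introduction

Banding is a standard way to regularize a large covariance or precision matrix (Bickel and Levina, 2008), and the bandwidth measures the range of conditional dependence. An et al. (2014) and Cheng et al. (2017) gave frequentist tests for the bandwidth of a precision matrix. Lee and Lin (2018) proved posterior selection consistency and the consistency of one- and two-sample Bayes factors.

A notable feature of Lee and Lin's theory is its beta-min condition. With bounded eigenvalues, their condition (A2) asks only that the squared nonzero Cholesky entries exceed a constant multiple of $1/n$, whereas sparse model selection usually needs $(\log p)/n$. They interpret $\log p$ as the price of not knowing the zero pattern. All of these bandwidth procedures take the ordering of the variables as given. A banded structure can also be present under an unknown ordering (Wagaman and Levina, 2009). The zero pattern is then unknown again, and it is natural to ask whether the factor $\log p$ returns.

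Results on related problems suggest that it might. Recovering a sparse Gaussian graphical model requires squared signals of order at least $(\log p)/n$ (Wang et al., 2010), as does testing several of its combinatorial properties (Neykov et al., 2019). Ding et al. (2019) studied a hidden $2k$-nearest neighbor graph observed through independent edge weights, with $k$ and the weight distributions known. For a Gaussian mean shift $\mu$, they found the exact recovery threshold $\mu^2=2\log p$ when $2\le k\le p^{o(1)}$. They found the almost exact recovery threshold $\mu^2=2(\log p)/k$ when $k=o(\log p/\log\log p)$. See also Cai et al. (2017) and Hou and Liu (2026).

The bandwidth, however, is determined by the number of edges. Carpentier and Verzelen (2019) obtained, up to constants, the minimax separation for testing the number of nonzero coordinates of a Gaussian mean. With about $p^2/2$ coordinates and sparsity $kp$ against $(k+1)p$, their rate corresponds to a squared signal of order $\log k$. Their paper and that of Ding et al. (2019) are the closest precedents for the two regimes found here. Neither gives a lower bound for our problem, in which both hypotheses satisfy a beta-min condition, the support is a rigid graph, and the sample correlations are dependent.

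This paper has two main contributions, under the assumptions of Section 2.5. First, we prove a lower bound (Theorem 3.2) showing that the $n^{-1/2}$ rate of Lee and Lin cannot be extended to unknown orderings by any procedure. Second, we construct a selector that attains the bound, including its constant (Theorems 3.1, 3.3 and 3.4). When bandwidths up to at least $\log p$ are allowed, the threshold is $n\beta^2=(2/\pi)\log\log p$. To our knowledge, neither this order nor the constant was previously known.

Section 2 gives the model, the least favorable priors, the selectors and the assumptions. Section 3 states the main results, and Section 4 discusses their limits. Appendix 1 solves the extremal problem behind the constant $2/\pi$. Appendix 2 contains the remaining proofs.

## 2 Preliminaries

### 2.1 Notations

We write $a\wedge b=\min(a,b)$ and $m=n\wedge p$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality. For a matrix, $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\max}$ are the spectral norm, the largest absolute row sum and the largest absolute entry. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. For a function, $\|f\|_{C^r}=\max_{s\le r}\sup|f^{(s)}|$. Graphs are identified with their edge sets. Constants $c,C$ may change from line to line and do not depend on $n$, $p$ or $k$. Asymptotic bounds are uniform over the parameter sets considered.

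Let $Z\sim N(0,1)$ and $Tf(\theta)=\mathbb Ef(\theta+Z)$. For compactly supported signed measures, define
$$[\alpha,\alpha']=\iint\{\cosh(\theta\theta')-1\}\,\alpha(d\theta)\,\alpha'(d\theta').$$

### 2.2 Gaussian Models

We observe
$$X_1,\dots,X_n\overset{i.i.d.}{\sim}N_p(0,\Sigma),\qquad \Omega=\Sigma^{-1},$$
with law $\mathbb P_\Sigma$. Let $\mathcal G_k$ be the set of graphs obtained by relabeling the vertices of $\{\{i,j\}:0<|i-j|\le k\}$. Each has $e_k=kp-k(k+1)/2$ edges.

Fix $\kappa>1$. Let $\mathcal U(k,\beta)$ be the set of matrices $\Omega$ with eigenvalues in $[\kappa^{-1},\kappa]$ whose off-diagonal support is a graph $G\in\mathcal G_k$ and which satisfy
$$|\Omega_{ij}|\ge\beta\sqrt{\Omega_{ii}\Omega_{jj}}\qquad\text{for all }\{i,j\}\in G .$$
For such a matrix, $k$ is the smallest bandwidth over all orderings. The minimax risk of bandwidth selection is
$$\mathcal R_n(\beta)=\inf_{\hat k}\ \max_{0\le k\le R}\ \sup_{\Omega\in\mathcal U(k,\beta)}\mathbb P_{\Omega^{-1}}(\hat k\ne k).$$

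### 2.3 Prior Distributions

Both the priors and the selectors are built from the following lemma, proved in Appendix 1.

**Lemma 2.1.** *For each positive $h\ne\pi/2$ there are $\delta,C_h>0$ such that the following holds for all large $\Lambda$.*

*(a) If $h<\pi/2$, there is an even real function $f$ with*
$$Tf(0)=0,\quad \mathbb Ef'(Z)^2\le e^{-\delta\Lambda},\quad \sup_{\theta^2\ge\Lambda}|Tf(\theta)-1|\le2e^{-h\Lambda},\quad \|f\|_{C^2}\le e^{C_h\Lambda}.$$

*(b) If $h>\pi/2$, there is a symmetric signed measure $\sigma$ on $\{\Lambda\le\theta^2\le C_h\Lambda\}$ with*
$$\sigma(\mathbb R)=1,\qquad|\sigma|(\mathbb R)\le e^{h\Lambda},\qquad[\sigma,\sigma]\le e^{-2\delta\Lambda}.$$

Fix $\epsilon\in(0,2/\pi)$ and an integer $J\ge1$. Suppose that $\Lambda=n\beta^2\to\infty$ and $\Lambda\le(2/\pi-\epsilon)\log k$. Take $\sigma$ from part (b) with $h=(2/\pi-\epsilon/2)^{-1}$, so that $|\sigma|(\mathbb R)=o(k)$, and let $\sigma_-$ be its negative part. For $d=0,\dots,J$ and large $n$,
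$$\alpha_d=d\,\sigma+J\sigma_-+\{k-J\sigma_-(\mathbb R)\}\,\frac{\delta_{\sqrt\Lambda}+\delta_{-\sqrt\Lambda}}2$$
is a positive symmetric measure of mass $k+d$. The prior $\Pi_d$ is defined as follows.

1. Draw $G\in\mathcal G_{k+d}$ from a uniformly random ordering.
2. Draw independent weights $\theta_e\sim\alpha_d/(k+d)$ for $e\in G$. Let $\Theta$ be the weighted adjacency matrix.
3. Let $\Sigma$ be the correlation matrix of $(I-\Theta/\sqrt n)^{-1}$.

The partial correlations are exactly $\theta_e/\sqrt n$. We write $\bar{\mathbb P}_d=\int\mathbb P_\Sigma\,\Pi_d(d\Sigma)$ for the marginal law of the data.

### 2.4 Bandwidth Selectors

A pilot step first removes the effect of the strong edges. It uses a constraint of the CLIME type (Cai et al., 2011), followed by multiplication of the data by the estimated precision matrix, as in the innovated transformation of Fan and Lv (2016).

Let $S$ be the sample covariance matrix of the first $n_1=\lceil n/\log n\rceil$ observations, and let $n_2=n-n_1$. Put $M=\kappa\sqrt{2R+1}$ and $\eta=C_1\sqrt{(\log p)/n_1}$, where $C_1=C_1(\kappa)$ is large enough that $\|S-\Sigma\|_{\max}\le\eta$ with probability tending to one. Choose a symmetric $\tilde\Omega$ with
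$$\|\tilde\Omega\|_\infty\le M,\qquad\|S\tilde\Omega-I\|_{\max}\le M\eta .$$
Obtain $\hat\Omega$ by deleting the off-diagonal entries of absolute value at most $\lambda=2M^2\eta$, and let $\hat G$ be its support graph. If no $\tilde\Omega$ exists or $\hat\Omega$ is singular, the selectors return $0$. Let $z_{ij}$ be $\sqrt{n_2}$ times the uncentered sample correlation between coordinates $i$ and $j$ of $\hat\Omega X_{n_1+1},\dots,\hat\Omega X_n$.

**Counting selector.** Given $K$ and $\epsilon$, take $f$ from Lemma 2.1(a) with $h=(2/\pi+\epsilon/4)^{-1}$ at the level $\Lambda_1=(2/\pi+\epsilon/2)\log K$. Let $\bar f$ be the mean of $f(z_{ij})$ for two independent coordinates. Define
$$\hat e=|\hat G|+\sum_{\{i,j\}\notin\hat G}\{f(z_{ij})-\bar f\},\qquad \hat k_{\rm c}=\operatorname*{argmin}_{0\le l\le R}|\hat e-e_l| .$$

**Fitting selector.** Given $k_*\ge1$, put $\mu^2=C_0\{1+(\log p)/k_*\}$ for a large constant $C_0=C_0(\kappa)$, and let
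$$\hat H=\hat G\cup\{\{i,j\}:|z_{ij}|>\mu/2\}.$$
Let $\hat k_{\rm f}$ be the bandwidth of a graph $G'\in\bigcup_{l\le R}\mathcal G_l$ that minimizes $|G'\triangle\hat H|$.

### 2.5 Assumptions

**(C1)** The constant $\kappa>1$ is fixed and known, $p\to\infty$, and $\log\log p=o(\log n)$.

**(C2)** $R\to\infty$ and $R\le n^{1/10}\wedge(p/4)$.

Condition (C1) allows $p$ to be smaller than $n$ or larger than every power of $n$. It implies $\log p=m^{o(1)}$. Condition (C2) is more restrictive than the bound $R\lesssim n$ that Lee and Lin (2018) allow with a known ordering. It permits all bandwidths up to $\log p$, which is where our lower bound is attained.

The Cholesky factor depends on the ordering, so we state the beta-min condition through partial correlations. The two versions are not equivalent in general, but our lower bound covers both (see the remark after Theorem 3.2). We require every in-band entry to be nonzero. The proof of Lee and Lin's Theorem 3.1 uses the corresponding property of the Cholesky factor when it bounds the noncentrality parameters from below.

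## 3 Main Results

### 3.1 Threshold for Bandwidth Selection

**Theorem 3.1.** *Assume (C1) and (C2). Let $K=R\wedge\log p$ and fix $\epsilon\in(0,2/\pi)$.*

*(i) If $n\beta^2\ge(2/\pi+\epsilon)\log K$, then $\mathcal R_n(\beta)\to0$.*

*(ii) If $n\beta^2\le(2/\pi-\epsilon)\log K$, then $\mathcal R_n(\beta)\to1$.*

Part (ii) follows from a lower bound at each bandwidth.

**Theorem 3.2.** *Assume (C1), and fix $\epsilon\in(0,2/\pi)$ and $J\ge1$. There is $c_\epsilon>0$ such that, if*
$$n\beta^2\to\infty\quad\text{and}\quad n\beta^2\le\min\Big\{\Big(\frac2\pi-\epsilon\Big)\log k,\ \frac{c_\epsilon\log p}{k}\Big\},$$
*then $\Pi_d\{\Sigma^{-1}\in\mathcal U(k+d,\beta)\}=1$ for $0\le d\le J$ and large $n$, and*
$$\max_{d\le J}\ \mathrm{TV}(\bar{\mathbb P}_d,\bar{\mathbb P}_0)\to0 .$$

**Remark.** In the hidden ordering, the $j$th row of the Cholesky factor is given by $\Sigma_{<j,<j}^{-1}\Sigma_{<j,j}$. By (10) below, its in-band entries under $\Pi_d$ equal $\theta_e/\sqrt n+o(n^{-1/2})$. Since $\theta_e^2\ge n\beta^2\to\infty$, these matrices eventually satisfy conditions (A1) and (A2) of Lee and Lin (2018), whatever the constant in (A2). Their posterior therefore finds the bandwidth if it is given the ordering, while no procedure can do so without it.

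The next two theorems give part (i).

**Theorem 3.3.** *Assume (C1) and (C2). Let $K\to\infty$ with $\log K=o(\log m)$, and fix $\epsilon>0$. If $n\beta^2\ge(2/\pi+\epsilon)\log K$, then*
$$|\hat k_{\rm c}-k|=o_P(1+k/K)$$
*uniformly over $0\le k\le R$ and $\Omega\in\mathcal U(k,\beta)$. In particular, $\mathbb P(\hat k_{\rm c}=k)\to1$ uniformly over $k\le R\wedge3K$.*

**Theorem 3.4.** *Assume (C1) and (C2). If $n\beta^2\ge2C_0\{1+(\log p)/k_*\}$, then $\mathbb P(\hat k_{\rm f}=k)\to1$ uniformly over $k_*\le k\le R$ and $\Omega\in\mathcal U(k,\beta)$.*

**Remark.** With $k_*=\log p$, Theorem 3.4 shows that the rate $n^{-1/2}$ does extend to unknown orderings when $\log p\le k\le R$.

### 3.2 Threshold for the One-Sample Bandwidth Test

The risk of a test is the sum of its maximal type I and type II error probabilities.

**Corollary 3.5.** *Assume (C1), fix $\epsilon\in(0,2/\pi)$, and let $k\to\infty$ with $k=o(\log p)$. Consider testing $\mathcal U(k,\beta)$ against $\mathcal U(k+1,\beta)$. The minimax risk tends to zero if*
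$$n\beta^2\ge\min\{(2/\pi+\epsilon)\log k,\ 4C_0(\log p)/k\},$$
*and it tends to one if*
$$n\beta^2\le\min\{(2/\pi-\epsilon)\log k,\ c_\epsilon(\log p)/k\}.$$

The threshold is therefore $(2/\pi+o(1))\log k$ when $k\log k=o(\log p)$. Its order increases until $k$ is about $\log p/\log\log p$ and decreases afterwards. A consistent Bayes factor $B_{10}$ would give the consistent test $1\{B_{10}>1\}$. Hence, below the threshold, no Bayes factor is consistent along all parameter sequences, even with a data-dependent or non-local prior.

### 3.3 Threshold for the Two-Sample Bandwidth Test

**Corollary 3.6.** *Assume (C1) and (C2). Consider two independent samples of size $n$ with precision matrices in $\bigcup_{k\le R}\mathcal U(k,\beta)$, each with its own unknown ordering. The minimax risk of testing equality of the two bandwidths tends to zero under the condition of Theorem 3.1(i), and to one under the condition of Theorem 3.1(ii).*

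## 4 Discussion

The constant $2/\pi$ is sharp for selection over $0\le k\le R$, and for testing at a given $k\to\infty$ with $k\log k=o(\log p)$. For larger $k=o(\log p)$ we determine only the order. For $k\ge\log p$ we prove only an upper bound, and signals smaller than $n^{-1/2}$ may suffice there. We have not optimized the exponent $1/10$ in (C2).

The function $f$ is obtained by duality and is not given in closed form. Once it is fixed, the counting selector needs one linear program and the sample correlations. The fitting selector searches over orderings. We do not know whether a polynomial-time procedure attains the threshold of Theorem 3.1 when $\log R$ is much larger than $\log\log p$.

## Appendix 1: The extremal problem

Duality between estimators and pairs of priors is a classical tool (Lepski et al., 1999; Cai and Low, 2011). We combine it with the maximum principle on
$$\mathcal D=\{t\in\mathbb C:\operatorname{Re}t>0,\ |t|>1\}.$$
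The boundary of $\mathcal D$ consists of an *arc* of the unit circle and two imaginary *rays*. The function
$$\omega(t)=\frac4\pi\operatorname{Re}\arctan t-1$$
is bounded and harmonic in $\mathcal D$, with boundary values $0$ on the arc and $1$ on the rays. It satisfies
$$\omega(1+s)=\frac2\pi\operatorname{Re}s+O(|s|^2).\tag{1}$$

We also use a consequence of the two-constants theorem (Ransford, 1995, Chapter 4). Let $O$ be a domain, $B\subset O$ a closed disc and $S\subset O$ a compact set. There are a compact $S'\subset O$ and $a\in(0,1)$ such that every $F$ holomorphic in $O$ satisfies
$$\max_S|F|\le(\max_B|F|)^a(\max_{S'}|F|)^{1-a}.\tag{2}$$

**Proof of Lemma 2.1(a).** Let $\mathcal W$ be the Sobolev space with norm $\|g\|_{\mathcal W}^2=\mathbb E\{|g(Z)|^2+|g'(Z)|^2\}$. It suffices to find $\delta,b>0$ such that, for all large $\Lambda$, some complex function $g$ satisfies
$$\|g-1\|_{\mathcal W}<e^{-\delta\Lambda},\qquad\sup_{\theta^2\ge\Lambda}|Tg(\theta)|<e^{-h\Lambda},\qquad\|g\|_{C^2}<e^{b\Lambda}.\tag{3}$$
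We may then replace $g$ by the even part of its real part and set $f=1-g/Tg(0)$.

Suppose this fails. Then (3) has no solution along a sequence with $\Lambda\to\infty$, $\delta\to0$ and $b\to\infty$. Give $\mathcal W\times C_b(\{\theta^2\ge\Lambda\})\times C_b^2(\mathbb R)$ the maximum of the three norms, weighted by $e^{\delta\Lambda}$, $e^{h\Lambda}$ and $e^{-b\Lambda}$. The point $(1,0,0)$ is at distance at least one from the subspace $\{(g,Tg,g):g\in C_b^2\}$. The Hahn–Banach theorem gives functionals $\ell_1,\ell_2,\ell_3$, with norms at most $e^{\delta\Lambda},e^{h\Lambda},e^{-b\Lambda}$, such that
$$\ell_1(1)=1,\qquad\ell_1(g)+\ell_2(Tg)+\ell_3(g)=0\quad\text{for all }g\in C_b^2 .$$

For $|t|<1$ let
$$g_t(x)=(1-t)^{-1/2}\exp\Big\{-\frac{tx^2}{2(1-t)}\Big\},\qquad\text{so that}\qquad Tg_t(\theta)=e^{-t\theta^2/2}.$$
Since $\operatorname{Re}\{t/(1-t)\}>-1/2$, the map $t\mapsto g_t$ is holomorphic from the unit disc into $\mathcal W$. It is bounded in $C_b^2$ on $|t-1/2|\le1/4$. Put $F_1(t)=\ell_1(g_t)$ and $F_2(t)=-\ell_2(e^{-t\theta^2/2})$. These functions have three properties.

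- $F_1$ is holomorphic in the unit disc, $F_1(0)=1$, and $|F_1|\le e^{o(\Lambda)}$ on compact subsets.
- $F_2$ is holomorphic for $\operatorname{Re}t>0$, and $|F_2(t)|\le e^{\Lambda(h-\operatorname{Re}t/2)}$.
- $|F_1-F_2|\le Ce^{-b\Lambda}$ on $|t-1/2|\le1/4$.

By (2), $\Lambda^{-1}\log|F_1-F_2|\to-\infty$ uniformly on compact subsets of the half-disc $\{|t|<1,\operatorname{Re}t>0\}$. Hence $|F_2|\le e^{o(\Lambda)}$ on those subsets.

Fix $\rho\in(2h/\pi,1)$. The function
$$v(t)=\Lambda^{-1}\log|F_2(\rho t)|+\frac\rho2\operatorname{Re}(t-t^{-1})$$
is subharmonic and at most $h$ in $\mathcal D$. It is at most $o(1)$ on each compact subarc. Apply the two-constants theorem and let the subarc increase to the whole arc. This gives $v\le h\omega+o(1)$ locally uniformly in $\mathcal D$.

By (1), for real $s\downarrow0$,
$$h\omega(1+s)-\frac\rho2\Big(1+s-\frac1{1+s}\Big)=\Big(\frac{2h}\pi-\rho\Big)s+O(s^2)<0 .$$
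Thus $|F_2|\le e^{-c\Lambda}$ on a fixed small disc centered at a point of $(\rho,1)$. On this disc $|F_1|\le2e^{-c\Lambda}$ as well. Inequality (2) in the unit disc now gives $F_1(0)\to0$, a contradiction. ∎

**Proof of Lemma 2.1(b).** For a real polynomial $\Phi(\theta)=\sum_{l\ge1}c_l\theta^{2l}$, put $\|\Phi\|_*^2=\sum_l(2l)!\,c_l^2$. The Cauchy–Schwarz inequality gives $|\Phi(\theta)|\le\|\Phi\|_*e^{|\theta|^2/2}$ on $\mathbb C$. Let $\mathcal I=[\sqrt\Lambda,\sqrt{b\Lambda}]$, and define a seminorm on $C(\mathcal I)$ by
$$\mathcal N(g)=\inf_\Phi\Big\{e^{h\Lambda}\max_{\mathcal I}|g-\Phi|+e^{-\delta\Lambda}\|\Phi\|_*\Big\}.$$
If $\mathcal N(1)\ge1$, the Hahn–Banach and Riesz theorems give a measure $\sigma$ on $\mathcal I$ with $\sigma(\mathcal I)=1$ and $|\int g\,d\sigma|\le\mathcal N(g)$. Its total variation is at most $e^{h\Lambda}$, and
$$[\sigma,\sigma]=\sum_{l\ge1}\frac{(\int\theta^{2l}d\sigma)^2}{(2l)!}\le e^{-2\delta\Lambda}.$$
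Its symmetrization has the required properties.

So if the claim fails, $\mathcal N(1)<1$ along a sequence with $\Lambda\to\infty$, $\delta\to0$ and $b\to\infty$. Choose $\Phi$ for which the expression in braces is less than one. The function $u(w)=\Lambda^{-1}\log|1-\Phi(\sqrt{\Lambda w})|$ is subharmonic on $\mathbb C$, and
$$u(0)=0,\qquad u(w)\le|w|/2+o(1)\ \text{ on }\mathbb C,\qquad u\le-h\ \text{ on }[1,b].$$
For $t\in\mathcal D$ define
$$w(t)=\frac{(t^2-1)^2}{t^2(t^2+1)},\qquad\varphi(t)=u(w(t))+\frac12\operatorname{Re}\Big\{(w(t)-1)t+\frac1t\Big\}.$$
The function $\varphi$ is subharmonic and obeys the following bounds.

- On the arc, $t=e^{i\phi}$ and $tw(t)=-2\sin^2\phi/\cos\phi=-|w(t)|$. Hence $\varphi\le o(1)$.
- On the rays, $w(t)$ is real and larger than one, and $\varphi=u(w(t))$. Hence $\varphi\le-h$ wherever $w(t)\le b$.
- Throughout $\mathcal D$, $\varphi\le C(1+|t^2+1|^{-1})$, uniformly along the sequence.

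The function $H(t)=\operatorname{Re}\cos\{3(\arctan t-3\pi/8)\}$ is positive and harmonic in $\mathcal D$. Near $\pm i$ it is at least $c|t^2+1|^{-3/2}$. For fixed $\gamma>0$, therefore, $\varphi+h\omega-\gamma H$ is negative on fixed neighborhoods of $\pm i$. Outside these neighborhoods $w$ is bounded, so the boundary values of $\varphi+h\omega-\gamma H$ are at most $o(1)$. This function is also bounded above, so the maximum principle gives $\varphi\le-h\omega+\gamma H+o(1)$. Since $\gamma$ is arbitrary, $\varphi\le-h\omega+o(1)$ uniformly on the part of $\mathcal D$ near $t=1$.

We have $w(1+s)=2s^2\{1+O(s)\}$. Together with (1), this yields
$$u(w(1+s))\le-\Big(\frac{2h}\pi-1\Big)\operatorname{Re}s+O(|s|^2)+o(1)\qquad\text{for }1+s\in\mathcal D .$$
Fix a small $r>0$. Every $w$ with $|w|=r$ and $\operatorname{Re}w\ge0$ equals $w(1+s)$ for some $s=\sqrt{w/2}\,\{1+O(\sqrt r)\}$. For this $s$, we have $1+s\in\mathcal D$ and $\operatorname{Re}s\ge\sqrt r/3$. On the other half of the circle, $u\le r/2+o(1)$. The submean inequality gives
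$$0=u(0)\le-c\sqrt r+O(r)+o(1),$$
which is false for small $r$. ∎

## Appendix 2: Proofs

### A2.1 Sums of functions of sample correlations

Let $x_1,\dots,x_p\in\mathbb R^n$ be the columns of a matrix $\mathbf X$ with independent $N_p(0,\Sigma)$ rows. Put $u_i=x_i/|x_i|$ and $z_{ij}=\sqrt n\langle u_i,u_j\rangle$. The law of the $z_{ij}$ depends only on the correlation matrix. Let $T_nf(\theta)$ be the mean of $f(z_{12})$ when the correlation is $\theta/\sqrt n$, and let $\nabla_i$ be the gradient in $x_i$.

Let $\mathcal L_\Sigma=d\mathbb P_\Sigma/d\mathbb P_I$. For $\Sigma=I+A$ and $\Sigma'=I+A'$ with $\|A\|,\|A'\|<1$, multiplication of the densities gives
$$\mathcal L_\Sigma\mathcal L_{\Sigma'}=\det(I-AA')^{-n/2}\mathcal L_{\tilde\Sigma},\qquad\tilde\Sigma=\Sigma'(I-AA')^{-1}\Sigma.\tag{4}$$

**Lemma A.1.** *Let $f$ be even and let $n$ be large.*

*(a) $|T_nf(\theta)-Tf(\theta)|\le C\|f\|_{C^1}(1+|\theta|)/\sqrt n$.*

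*(b) $|T_nf(\theta)-T_nf(0)|\le C\|f\|_{C^0}(\theta^2\wedge1)$.*

*(c) Let $\Sigma$ be a correlation matrix with eigenvalues bounded away from $0$ and $\infty$. Let $F$ be the sum of $f(z_{ij})$ over any fixed set of pairs, and let $B=\|f\|_{C^2}$. Then*
$$\operatorname{Var}F+\mathbb E|\nabla F|^2\le Cp^2\{\mathbb Ef'(Z)^2+B^2n^{-1/2}\}+CB^2\sum_{i<j}(n\Sigma_{ij}^2\wedge1).$$

**Proof.** Put $r=\theta/\sqrt n$ and write $x_2=rx_1+\sqrt{1-r^2}\,y$, where $y$ is an independent standard Gaussian vector. With $Z=\langle u_1,y\rangle$,
$$z_{12}=\frac{\sqrt n}{|x_2|}\Big(\theta\frac{|x_1|}{\sqrt n}+\sqrt{1-r^2}\,Z\Big).$$
Both $\sqrt n/|x_2|$ and $|x_1|/\sqrt n$ are within $Cn^{-1/2}$ of one in $L^2$. Thus $\mathbb E|z_{12}-\theta-Z|\le C(1+|\theta|)/\sqrt n$, which proves (a).

For (b), assume $|\theta|\le1$ and note that $T_nf$ is even. By (4), the equal mixture of the laws with correlations $\pm r$ has chi-square divergence
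$$\tfrac12\{(1-r^2)^{-n}+(1+r^2)^{-n}\}-1\le C\theta^4$$
from the law with correlation zero. The Cauchy–Schwarz inequality proves (b).

For (c), the Gaussian Poincaré inequality gives $\operatorname{Var}F\le C\mathbb E|\nabla F|^2$. We have
$$\nabla_iF=\frac{\sqrt n}{|x_i|}\sum_j\phi_j,\qquad\phi_j=f'(z_{ij})(u_j-\langle u_i,u_j\rangle u_i),$$
where the sum is over the pairs in the set that contain $i$. Condition on $x_i$. Each $\phi_j$ is a function of $x_j$. It has mean zero, because reversing the component of $x_j$ orthogonal to $u_i$ preserves its law and changes the sign of $\phi_j$.

The standardized remaining columns have covariance $P\otimes I_n$, where $P$ is a correlation matrix with $\|P\|\le C$. Hermite expansion gives
$$\mathbb E(\langle\phi_j,\phi_{j'}\rangle\mid x_i)=\sum_{l\ge1}(P_{jj'})^l\langle a_{jl},a_{j'l}\rangle,$$
where $a_{jl}$ collects the normalized coefficients of degree $l$. By Schur's inequality, every entrywise power of $P$ has norm at most $\|P\|$. Therefore
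$$\mathbb E|\nabla_iF|^2\le C\sum_j\mathbb E\Big\{\frac n{|x_i|^2}f'(z_{ij})^2\Big\}\le C\sum_j\{\mathbb Ef'(z_{ij})^2+B^2n^{-1/2}\}.$$
Now apply (b), and then (a) at $\theta=0$, to the even function $(f')^2$. ∎

### A2.2 Upper bounds

Let $G$ be the true graph. We condition on the pilot sample and work on the event $\|S-\Sigma\|_{\max}\le\eta$. Each row of $\Omega$ has at most $2R+1$ nonzero entries, so $\|\Omega\|_\infty\le M$ and $\Omega$ is feasible. Hence
$$\|\tilde\Omega-\Omega\|_{\max}=\|\Omega(\Sigma\tilde\Omega-I)\|_{\max}\le2M^2\eta=\lambda .$$
It follows that $\hat G\subset G$. The matrix $E=\hat\Omega-\Omega$ is supported on $G$ and the diagonal, with entries at most $2\lambda$ in absolute value. By (C1) and (C2), $\lambda\le n^{-2/5+o(1)}$ and $\|E\|\le n^{-3/10+o(1)}$.

The transformed observations have covariance $\Xi=\Omega+2E+E\Sigma E$. Its eigenvalues are bounded away from $0$ and $\infty$, and $\Xi_{ii}=\Omega_{ii}(1+o(1))$. For $\{i,j\}\notin\hat G$,
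$$\Xi_{ij}=-\Omega_{ij}+(E\Sigma E)_{ij},\qquad\sqrt n\,\|E\Sigma E\|\le n^{-1/10+o(1)}.$$
Let $\theta_{ij}=\sqrt{n_2}\,\Xi_{ij}/\sqrt{\Xi_{ii}\Xi_{jj}}$. We obtain
$$(1-o(1))\sqrt n\,\beta-o(1)\le|\theta_{ij}|\le n^{1/10+o(1)}\qquad\text{on }G\setminus\hat G,\tag{5}$$
$$\max_{\{i,j\}\notin G}|\theta_{ij}|=o(1),\qquad\sum_{\{i,j\}\notin G}\theta_{ij}^2\le p\,n^{-1/5+o(1)}.\tag{6}$$

**Proof of Theorem 3.3.** Here $B=\|f\|_{C^2}\le K^C=m^{o(1)}$ and $\bar f=T_{n_2}f(0)$. By (5), $\theta_{ij}^2\ge\Lambda_1$ on $G\setminus\hat G$. By Lemmas 2.1(a) and A.1(a), each such edge contributes to $\mathbb E\hat e$ the amount
$$1+O(e^{-h\Lambda_1})+O(n^{-2/5+o(1)})=1+o(1/K).$$
By (6) and Lemma A.1(b), all non-edges together contribute $o(p)$. Thus $\mathbb E\hat e-e_k=o(p+pk/K)$.

Lemma A.1(c) and (6) give $\operatorname{Var}\hat e\le o(p^2)+CB^2pk$. Since $B^2K=o(p)$, this is $o\{p^2(1+k/K)^2\}$. Hence $|\hat e-e_k|=o_P(p+pk/K)$. Finally, $e_{l+1}-e_l\ge p/2$ for $l<R$, so $|\hat k_{\rm c}-k|\le4|\hat e-e_k|/p$. ∎

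**Proof of Theorem 3.4.** As in Ding et al. (2019), we group competing graphs by their distance from $G$. Let $G'\in\mathcal G_l$ with $l\ne k$ and $l\le R$, and put $t=|G\triangle G'|$. Then $t\ge|e_l-e_k|\ge p/2$.

*Counting the competitors.* Label the vertices in the ordering of $G$, and let $N(a)$ be the closed neighborhood of $a$ in $G$. For $a<a'$,
$$|N(a)\triangle N(a')|\ge(a'-a)\wedge k .$$
If $a'\le p-k$, this follows by looking at the right end of $N(a')$. The case $a>k$ is symmetric. In the remaining case the two neighborhoods are disjoint, since $p\ge4k$.

Let $v_1,\dots,v_p$ be an ordering that generates $G'$. In $G'$, the closed neighborhoods of $v_i$ and $v_{i+1}$ differ in at most two vertices. The degrees in $G\triangle G'$ sum to $2t$. The triangle inequality therefore gives
$$\sum_{i<p}\big(|v_{i+1}-v_i|\wedge k\big)\le2p+4t\le8t .$$
Put $b=1+(\log p)/k$. For every $v$,
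$$\sum_{v'\ne v}e^{-b(|v'-v|\wedge k)}\le\frac2{e-1}+pe^{-bk}\le2 .$$
There are thus at most $p2^pe^{8bt}$ such orderings. Allowing for the choice of $l$, there are at most $e^{Cbt}$ competitors at distance $t$.

*The probability for one competitor.* Scale the transformed columns $y_i$ to have unit population variance. Put $\zeta_{ij}=\langle y_i,y_j\rangle/\sqrt{n_2}$, which has mean $\theta_{ij}$. With probability tending to one, $|y_i|^2/n_2\in[3/4,5/4]$ for all $i$. On this event, (5) and (6) show that $|\zeta_{ij}-\theta_{ij}|\ge\mu/4$ for every pair in $G\triangle\hat H$.

If $|G'\triangle\hat H|\le|G\triangle\hat H|$, at least half of $G\triangle G'$ lies in $G\triangle\hat H$. For some signs $s_{ij}$ we then have
$$\sum_{\{i,j\}\in G\triangle G'}s_{ij}(\zeta_{ij}-\theta_{ij})\ge t\mu/8 .\tag{7}$$
For fixed signs, the left side is a centered quadratic form in independent standard Gaussians. Its matrix has squared Frobenius norm at most $Ct$ and spectral norm at most $CR/\sqrt n$. Bernstein's inequality for weighted chi-square sums bounds the probability of (7) by
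$$\exp\{-c\min(t\mu^2,\ t\mu\sqrt n/R)\}=\exp(-ct\mu^2),$$
because $\mu R\le\sqrt n$. The total error probability is at most
$$o(1)+\sum_{t\ge p/2}2^te^{Cbt-ct\mu^2}.$$
Since $\mu^2\ge C_0b$, this tends to zero when $C_0$ is large. ∎

### A2.3 Two lemmas on random orderings

**Lemma A.2.** *Let $G,G'\in\mathcal G_k$ come from independent uniform orderings, where $1\le k\le\log p$. If $x\ge0$ and $(1+x)^k\le p^{1/4}$, then*
$$\mathbb E(1+x)^{|G\cap G'|}\le\exp\{2k^2x+o(1)\}.$$

**Proof.** Fix $G$. The expectation equals $\sum_{F\subset G}x^{|F|}\mathbb P(F\subset G')$. Suppose $F$ covers $v$ vertices and has components of sizes $v_1,v_2,\dots$. Placing the vertices along a spanning forest gives
$$\mathbb P(F\subset G')\le\frac{\prod_ip(2k)^{v_i-1}}{p(p-1)\cdots(p-v+1)}\le e^{v^2/p}\prod_i(2k/p)^{v_i-1}.$$
Let $b_v$ be the sum of $x^{|F|}(2k/p)^{v-1}$ over connected $F\subset G$ on $v$ vertices. Then $b_2\le2k^2x$. There are at most $pk^{v-1}$ connected vertex sets of size $v$, and each spans at most $kv$ edges. Hence
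$$b_v\le pk^{v-1}(1+x)^{kv}(2k/p)^{v-1}\le p^2(2k^2p^{-3/4})^v,$$
and so $\sum_{v\ge3}e^{2v}b_v=o(1)$.

The sets $F$ with $v\le p^{1/3}$ contribute at most $\exp(p^{-1/3}+\sum_vb_v)$. For the others, $e^{v^2/p}\le e^{2v-p^{1/3}}$. They contribute at most $\exp(-p^{1/3}+\sum_ve^{2v}b_v)$, which is $o(1)$ because $b_2\le2k^2p^{1/4}$. ∎

The next proof uses a size-bias coupling, in the manner of Ghosh and Goldstein (2011).

**Lemma A.3.** *Let $P_\iota,Q_\iota$ be countably many symmetric $p\times p$ matrices with nonnegative entries, zero diagonals and row sums at most one. Let $\tau$ be a uniform permutation, and put $Q^\tau=(Q_{\tau(i)\tau(j)})$. For weights $w_\iota\ge0$ and integers $l_\iota\ge1$, define*
$$W=\sum_\iota w_\iota\operatorname{tr}\{(P_\iota Q_\iota^\tau)^{l_\iota}\},\qquad\Delta=\sum_\iota w_\iota l_\iota^2e^{l_\iota}.$$
*If $0<\Delta<\infty$, then $\mathbb Ee^{sW}\le e^{4s\Delta}$ for $0\le s\le1/(8\Delta)$.*

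**Proof.** We first show that
$$\mathbb E\operatorname{tr}\{(PQ^\tau)^l\}\le4l^2.\tag{8}$$
Regard $\tau$ as a uniform matching between two copies of $\{1,\dots,p\}$, so that each vertex has a position in each copy. Run a killed random walk $v_0,v_1,\dots$ that steps alternately by $P$ in the first copy and by $Q$ in the second. Expose the matching only at visited vertices.

Suppose $v_0,\dots,v_i$ are distinct and $i\ge1$. The position of $v_i$ in the copy used for the next step is uniform on the $p-i$ unexposed positions. Column sums are at most one and diagonals vanish, so the next step hits a visited vertex with probability at most $i/(p-i)$. If $4l\le p$, the probability that $v_{2l}=v_0$ is therefore at most $4l^2/p$. If $4l>p$, this bound is trivial. Summing over $v_0$ proves (8).

Expand the traces to write $W=\sum_\gamma c_\gamma1\{\tau\supset\gamma\}$ with $c_\gamma\ge0$. Here $\gamma$ specifies an index $\iota$, a closed walk of length $2l_\iota$, and the values of $\tau$ at its vertices. For any $\tau$, the terms whose walks visit a given vertex have total weight at most $\sum_\iota2l_\iota w_\iota\le2\Delta$.

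A uniform permutation conditioned on $\tau\supset\gamma$ can be obtained from an unconditioned one by swapping the required values into place, one at a time. This changes at most $4l_\iota$ values, so it increases $W$ by at most $8l_\iota\Delta$. For $s\le1/(8\Delta)$, it follows from (8) that
$$\mathbb E(We^{sW})=\sum_\gamma c_\gamma\mathbb P(\tau\supset\gamma)\,\mathbb E(e^{sW}\mid\tau\supset\gamma)\le\sum_\iota4l_\iota^2w_\iota e^{l_\iota}\,\mathbb Ee^{sW}=4\Delta\,\mathbb Ee^{sW}.$$
Integrating in $s$ completes the proof. ∎

### A2.4 Lower bound

The marginals $\bar{\mathbb P}_d$ will be compared with an exponential tilt of $\mathbb P_I$ by a sum over pairs of variables. Removing the dominant low-order statistic before taking a second moment is in the spirit of small subgraph conditioning (Janson, 1995). Here that statistic has diverging variance, so we need its Laplace transform up to a factor $1+o(1)$.

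Assume the conditions of Theorem 3.2. Put $\Lambda=n\beta^2$, $L^2=C_h\Lambda$ and $c_\epsilon=1/(16C_h)$. Then $k\to\infty$, $k=o(\log p)$ and $e^{L^2}\le k^C$. In particular, $k$ and $e^{L^2}$ are both $m^{o(1)}$.

Define the even function
$$\ell(z)=\int(e^{\theta z-\theta^2/2}-1)\,\alpha_0(d\theta).$$
It satisfies $T\ell(\theta)=[\delta_\theta,\alpha_0]$ and $\mathbb E\ell(Z)^2=[\alpha_0,\alpha_0]$. Let $\chi$ be an even cutoff with values in $[0,1]$ and $\|\chi\|_{C^3}\le C$, equal to one for $|z|\le\sqrt{\log m}$ and to zero for $|z|\ge\sqrt{\log m}+1$. Set
$$\psi=\ell\chi-T_n(\ell\chi)(0),\qquad U=\frac2p\sum_{i<j}\psi(z_{ij}),\qquad V=2[\alpha_0,\alpha_0],\qquad\mathcal E=\{|U|\le m^{1/10}\},$$
where the $z_{ij}$ are now computed from the full, untransformed sample.

Since $L\sqrt{\log m}=o(\log m)$, we have $\|\psi\|_{C^3}\le m^{o(1)}$. For $|\theta|\le3L$, we have $\|\ell(\theta+Z)\|_4\le m^{o(1)}$ and $\mathbb P(|\theta+Z|>\sqrt{\log m})\le m^{-1/2+o(1)}$. Hölder's inequality and Lemma A.1(a) give
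$$T_n\psi(0)=0,\qquad T_n(\psi^2)(0)=V/2+o(1),\qquad\sup_{|\theta|\le3L}|T_n\psi(\theta)-T\ell(\theta)|\le m^{-1/8+o(1)}.\tag{9}$$

**Lemma A.4.** *Uniformly over correlation matrices with $\|\Sigma-I\|_\infty\le m^{o(1)}/\sqrt n$, we have $|\mathbb E_\Sigma U|\le m^{o(1)}$, $\operatorname{Var}_\Sigma U=V+o(1)$, and*
$$\mathbb E_\Sigma(e^{\pm U}1_{\mathcal E})\le\exp\{\pm\mathbb E_\Sigma U+V/2+o(1)\}.$$

**Proof.** Lemma A.1(b) bounds the mean. Lemma A.1(c) gives $\operatorname{Var}_\Sigma U+\mathbb E_\Sigma|\nabla U|^2\le m^{o(1)}$.

Put $q=m^{1/4}$ and $\rho=\min_i|x_i|$. For large $n$ we have $\log p\le q\le n/32$. Standard bounds for Gaussian matrices and inverse chi-square moments then give
$$\big\|\,\|\mathbf X\|\,\big\|_{8q}\le C\sqrt{n+p},\qquad\|1/\rho\|_{16q}\le C/\sqrt n .$$
The function $U$ is singular only where a column vanishes, a set of codimension $n$. These moment bounds justify the Gaussian integrations by parts below.

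*The variance.* Under $\mathbb P_I$ the $z_{ij}$ are pairwise independent, so $\operatorname{Var}_IU=V+o(1)$ by (9). Put $A=\Sigma-I$ and $\mathcal A=\sum_{i\ne j}A_{ij}\nabla_i\cdot\nabla_j$. Along the covariances $I+sA$, Gaussian interpolation gives
$$\frac d{ds}\operatorname{Var}U=\operatorname{Cov}(U,\mathcal AU)+\mathbb E\sum_{i\ne j}A_{ij}\langle\nabla_iU,\nabla_jU\rangle .$$
The last term is at most $\|A\|\,\mathbb E|\nabla U|^2=o(1)$ in absolute value. Differentiation shows that $\mathcal AU=(2/p)\sum_{i\ne j}\sqrt nA_{ij}H_{ij}$, where, with $z=z_{ij}$,
$$H_{ij}=\frac{(n-2+z^2/n)\psi'(z)-z(1-z^2/n)\psi''(z)}{|x_i|\,|x_j|}.$$
Since $|\nabla_iz|\le\sqrt n/|x_i|$, we have $\mathbb E|\nabla_iH_{ij}|^2\le m^{o(1)}$. The row sum bound on $A$ gives $\mathbb E|\nabla_i\mathcal AU|^2\le m^{o(1)}/p^2$. By the Poincaré inequality, $\operatorname{Var}(\mathcal AU)\le m^{o(1)}/p$. The covariance term is therefore also $o(1)$, and $\operatorname{Var}_\Sigma U=V+o(1)$.

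*The Hessian.* Let dots denote derivatives in a unit direction $(v_1,\dots,v_p)$. Then $|\dot u_i|\le|v_i|/\rho$ and $|\ddot u_i|\le2|v_i|^2/\rho^2$. Consequently
$$\sum_{i<j}\dot z_{ij}^2\le\frac{Cn\|\mathbf X\|^2}{\rho^4},\qquad\sum_{i<j}|\ddot z_{ij}|\le\frac{Cp\sqrt n}{\rho^2}.$$
Thus
$$\big\|\,\|\nabla^2U\|\,\big\|_{2q}\le m^{o(1)}\Big(\frac{n+p}{np}+\frac1{\sqrt n}\Big)\le m^{-1/2+o(1)}.$$

*The Laplace transform.* We follow the second-order Poincaré argument of Chatterjee (2009). Regard $U$ as a function of the standard Gaussian matrix $Y=\mathbf X\Sigma^{-1/2}$. This changes the derivative bounds only by constants. We use the Gaussian Sobolev inequality (Pisier, 1986)
$$\|F-\mathbb EF\|_r\le C\sqrt r\,\big\||\nabla F|\big\|_r,\qquad r\ge2 .$$
Applied to $F=|\nabla U|$, it gives $\||\nabla U|\|_{2q}\le m^{o(1)}$. With $Y'$ an independent copy of $Y$, let
$$\Gamma=\int_0^1\big\langle\nabla U(Y),\ \mathbb E_{Y'}\nabla U(sY+\sqrt{1-s^2}\,Y')\big\rangle\,ds .$$
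The Gaussian covariance identity states that $\mathbb E\{(U-\mathbb EU)\phi(U)\}=\mathbb E\{\Gamma\phi'(U)\}$ for Lipschitz $\phi$. In particular, $\mathbb E\Gamma=\operatorname{Var}U$.

Hölder's inequality gives $\||\nabla\Gamma|\|_q\le m^{-1/2+o(1)}$, so $\|\Gamma-\mathbb E\Gamma\|_q\le m^{-3/8+o(1)}$. It follows that
$$\mathbb E(\Gamma-\operatorname{Var}U-m^{-1/4})_+\le e^{-q}.$$
Let $\xi=\pm(U-\mathbb EU)$, $b=2m^{1/10}$ and $\mathcal M(s)=\mathbb Ee^{s(\xi\wedge b)}$. For $0\le s\le1$, the covariance identity gives
$$\mathcal M'(s)\le\mathbb E\{\xi e^{s(\xi\wedge b)}\}\le s(\operatorname{Var}U+m^{-1/4})\mathcal M(s)+e^{b-q}.$$
Hence $\mathcal M(1)\le e^{V/2+o(1)}$. On $\mathcal E$ we have $\xi\le b$, which completes the proof. ∎

**Proof of Theorem 3.2.** Fix $d\le J$ and put $k'=k+d$.

*Step 1: the prior.* Let $N$ be the adjacency matrix of $G$, let $A=\Sigma-I$, and put $a=4k'L/\sqrt n$. Note that $a\le m^{o(1)}/\sqrt n$. By the Neumann series, the diagonal entries of $(I-\Theta/\sqrt n)^{-1}$ are $1+O(a^2)$. Let $D$ be the off-diagonal part of
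$$Ca^2LN/\sqrt n+2\sum_{l\ge2}(LN/\sqrt n)^l,$$
and let $\bar A=LN/\sqrt n+D$. For all $i,j$ and large $n$,
$$|A_{ij}-\Theta_{ij}/\sqrt n|\le D_{ij},\qquad|A_{ij}|\le\bar A_{ij},\qquad\|D\|_\infty\le Ca^2,\qquad\|\bar A\|_\infty\le a .\tag{10}$$
The matrices $N$, $D$ and $\bar A$ have zero diagonals and are fixed matrices relabeled by the random ordering. Since $\|A\|\to0$ and $|\theta_e|\ge\sqrt\Lambda$, we have $\Sigma^{-1}\in\mathcal U(k',\beta)$ for large $n$. Lemma A.4 and Chebyshev's inequality give $\bar{\mathbb P}_d(\mathcal E)\to1$.

*Step 2: two independent draws.* Let $\Sigma$ and $\Sigma'$ be independent draws from $\Pi_d$, and mark the objects of the second draw with primes. Put $\mathcal L=d\bar{\mathbb P}_d/d\mathbb P_I$. By (10), the matrix $\tilde\Sigma$ in (4) and its correlation matrix both equal $I+(\Theta+\Theta')/\sqrt n$ up to $O(a^2)$ in the norm $\|\cdot\|_\infty$. Since $U$ is invariant under rescaling of the columns, (4) and Lemma A.4 yield
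$$\mathbb E_I(\mathcal L^2e^{-U}1_{\mathcal E})\le e^{V/2+o(1)}\,\mathbb E\big\{\det(I-AA')^{-n/2}\exp(-\mathbb E_{\tilde\Sigma}U)\big\}.\tag{11}$$

We evaluate $\mathbb E_{\tilde\Sigma}U$. By Lemma A.1(b), the pairs outside $G\cup G'$ contribute at most $m^{o(1)}na^4=o(1)$ in absolute value. For the at most $2k'p$ remaining pairs we use (9). On $[-3L,3L]$, both $T\ell$ and its derivative are bounded by $m^{o(1)}$. Therefore
$$\mathbb E_{\tilde\Sigma}U\ge\Psi+\Psi'-\frac{m^{o(1)}}p\operatorname{tr}(NN')-o(1),\qquad\Psi=\frac2p\sum_{e\in G}T\ell(\theta_e),$$
where the trace term accounts for the common edges. Next, (10) gives
$$-\frac n2\log\det(I-AA')=\frac n2\sum_{l\ge1}\frac{\operatorname{tr}\{(AA')^l\}}l\le\sum_{e\in G\cap G'}\theta_e\theta'_e+W_0,$$
where
$$W_0=n\Big[\operatorname{tr}(D\bar A')+\operatorname{tr}(\bar AD')+\sum_{l\ge2}\operatorname{tr}\{(\bar A\bar A')^l\}\Big].$$
Put $W=W_0+m^{o(1)}p^{-1}\operatorname{tr}(NN')$, $q=m^{1/4}$ and $r=(1-2/q)^{-1}$. By Hölder's inequality, the expectation on the right of (11) is at most
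$$e^{o(1)}\,\Big\|\exp\Big(\sum_{e\in G\cap G'}\theta_e\theta'_e\Big)\Big\|_r\ \|e^W\|_q\ \|e^{-\Psi-\Psi'}\|_q .\tag{12}$$

*Step 3: the three factors.* Given the graphs, the $r$th power of the first factor has conditional mean $(1+x)^{|G\cap G'|}$, where
$$x=\mathbb E\cosh(r\theta\theta')-1=\frac{[\alpha_d,\alpha_d]}{k'^2}+O(m^{-1/4+o(1)}).$$
Moreover $(1+x)^{k'}\le e^{4kL^2}\le p^{1/4}$ by the choice of $c_\epsilon$. By Lemma A.2, the first factor is at most $\exp\{2[\alpha_d,\alpha_d]+o(1)\}$.

Condition on the first ordering and divide each matrix in $W$ by its row sum bound. Then $W$ has the form treated in Lemma A.3, with
$$\Delta\le Cna^3+m^{o(1)}/p\le m^{-1/2+o(1)}.$$
Since $q\Delta\to0$, the second factor is $1+o(1)$.

The variable $\Psi$ is a sum of $e_{k'}$ independent terms bounded by $m^{o(1)}/p$, and $\mathbb E\Psi=2[\alpha_0,\alpha_d]+o(1)$. By Hoeffding's lemma, the third factor is at most
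$$\exp\{-2\mathbb E\Psi+qm^{o(1)}/p\}=\exp\{-4[\alpha_0,\alpha_d]+o(1)\}.$$

*Step 4: conclusion.* Let $\mathcal Q=e^{U-V/2}1_{\mathcal E}$, which does not depend on $d$. By (11) and (12),
$$\mathbb E_I\Big(\frac{\mathcal L^2}{\mathcal Q};\,\mathcal E\Big)\le\exp\big\{2[\alpha_d-\alpha_0,\alpha_d-\alpha_0]+o(1)\big\}=\exp\{2d^2[\sigma,\sigma]+o(1)\}\to1 .$$
Lemma A.4 with $\Sigma=I$ gives $\mathbb E_I\mathcal Q\le1+o(1)$. Hence
$$\mathbb E_I\Big\{\frac{(\mathcal L-\mathcal Q)^2}{\mathcal Q};\,\mathcal E\Big\}=\mathbb E_I\Big(\frac{\mathcal L^2}{\mathcal Q};\,\mathcal E\Big)-2\bar{\mathbb P}_d(\mathcal E)+\mathbb E_I\mathcal Q\le o(1).$$
The Cauchy–Schwarz inequality and $\bar{\mathbb P}_d(\mathcal E^c)\to0$ give $\mathbb E_I|\mathcal L-\mathcal Q|\to0$. This holds for each $d\le J$, and the triangle inequality completes the proof. ∎

### A2.5 The remaining results

**Proof of Theorem 3.1.** For (i), note that $\log K=o(\log m)$ by (C1). Take $k_*=\log p$, and set
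$$\hat k=\begin{cases}\hat k_{\rm c}&\text{if }\hat k_{\rm c}\le2K,\\ \hat k_{\rm f}&\text{otherwise.}\end{cases}$$
If $k\le2K$, Theorem 3.3 gives $\hat k=\hat k_{\rm c}=k$ with probability tending to one. If $k>2K$, then $K=\log p$. In this case Theorem 3.3 gives $\hat k_{\rm c}=k$ for $k\le3K$, and $\hat k_{\rm c}=k(1+o_P(1))$ for $k>3K$. So $\hat k=\hat k_{\rm f}$ with probability tending to one, and Theorem 3.4 applies because $n\beta^2\to\infty$.

For (ii), the classes grow as $\beta$ decreases, so we may assume $n\beta^2=(2/\pi-\epsilon)\log K$. Take $k=\lfloor K/\log^2K\rfloor$. Then $\log k\sim\log K$ and $kn\beta^2=o(\log p)$. Also $k+J\le R$ eventually, for each fixed $J$. Theorem 3.2, with $\epsilon/2$ in place of $\epsilon$, shows that every selector satisfies
$$\sum_{d=0}^J\bar{\mathbb P}_d(\hat k=k+d)\le1+o(1).$$
Hence $\liminf\mathcal R_n(\beta)\ge J/(J+1)$, and $J$ is arbitrary. ∎

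**Proof of Corollary 3.5.** For the upper bound take $R=k+1$, which satisfies (C2). Use Theorem 3.3 with $K=k$ or Theorem 3.4 with $k_*=k$, according to which term attains the minimum. For the lower bound, increase $n\beta^2$ to the stated minimum, which tends to infinity, and apply Theorem 3.2 with $J=1$. ∎

**Proof of Corollary 3.6.** For the upper bound, apply the selector of Theorem 3.1 to each sample and compare the results. For the lower bound, use the priors from the proof of Theorem 3.1(ii). The prior $\Pi_0\otimes\Pi_0$ is supported on the null hypothesis and $\Pi_0\otimes\Pi_1$ on the alternative. The total variation distance between their marginals is $\mathrm{TV}(\bar{\mathbb P}_0,\bar{\mathbb P}_1)\to0$. ∎
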